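# The Complexity of Approximately Solving Periodic Influence Diagrams with Five States

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain-shaped influence diagram with few hidden states can be solved approximately in time polynomial in its number of stages. A diagram specified by repetition, however, can have exponentially many stages. We show that under no-forgetting such diagrams are provably intractable. Suppose one stage is repeated $H$ times and followed by a second stage, and this block is repeated $K$ times, with $H$ and $K$ given in binary. Then it is EXP-complete to tell whether the maximum expected utility is close to zero or close to one, even with five hidden states. The numbers of actions and observations are part of the input. With 25 states both can be two, if the two stages are replaced by two explicitly listed sequences of stages.

## 1 INTRODUCTION

Influence diagrams describe sequential decisions under uncertainty, and much of their theory asks which restrictions make them tractable. For limited memory diagrams [10], Mauá, de Campos and Zaffalon showed that exact solution is NP-hard even when the treewidth and the cardinality of the variables are bounded [15], but that these two bounds yield a fully polynomial-time approximation scheme [14]. A similar fact holds for chains in which the decision maker forgets nothing, that is, for partially observable Markov decision processes. If the number of hidden states is bounded, a grid over the beliefs achieves any absolute error in time polynomial in the horizon and the inverse of the error [1, 11].

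Both results charge for every stage of the diagram. Long problems are not written out in this way. One specifies a few kinds of stage and says how often each is repeated, and the schemes above are then only pseudo-polynomial. One may hope for more, since a fixed periodic strategy with bounded memory can be evaluated to any given accuracy by repeated squaring. Do small variables make such problems approximable in truly polynomial time?

The known lower bounds do not answer this question. The finite-horizon hardness results of Papadimitriou and Tsitsiklis [19], Mundhenk et al. [17], Lusena et al. [12] and Balaji et al. [2] let the number of states grow. Without a bound on the horizon, approximation is undecidable [5, 13], and exact questions are undecidable even for a fixed number of states [3]. But the construction behind the undecidability of approximation needs a horizon at least exponential in the length of the simulated computation.

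In this paper we show that, under no-forgetting, the answer is negative. For periodic diagrams with five hidden states and two kinds of stage, it is EXP-complete to distinguish a maximum expected utility near one from a maximum expected utility near zero (Theorem 7). Since P $\neq$ EXP, this excludes a polynomial-time algorithm unconditionally. The problem stays in EXP for any number of states, so five states are as hard as arbitrarily many. A variant has all cardinalities bounded, and treewidth at most three when informational arcs are not counted (Corollary 8). The periodic second stage is needed in our proof. For a single repeated stage with a terminal loss, we obtain hardness for relative error instead (Corollary 10).

The main difficulty is the size of the gap. A few states can make the answer to a hard question affect the expected utility by an exponentially small amount. They cannot amplify that difference by themselves: Brody and Verbin [4] showed that a time-varying automaton with a bounded number of states, reading $T$ coin tosses, detects only biases that are at least inverse polylogarithmic in $T$. We therefore make the decision maker carry both the memory and the clock of an amplifier, and use very rare events to keep it honest.

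## 2 PERIODIC INFLUENCE DIAGRAMS

As an example, consider a machine whose condition cannot be seen. Each day an operator chooses a setting and reads a sensor, and the condition changes at random. After every $H$ working days comes a maintenance day, on which different probabilities apply. The operator keeps complete records and wants the machine to last for $K$ such periods.

Formally, a *stage* is a conditional distribution $P(s',o\mid s,a)$ with rational entries, where $s$ and $s'$ range over a finite set of *states*, $a$ over a finite set of actions, and $o$ over a finite set of observations. A sequence of $T$ stages, an initial distribution and a utility function $U$ from states to $[0,1]$ define an influence diagram. It has state variables $S_0,\dots,S_T$, decisions $D_1,\dots,D_T$, observations $O_1,\dots,O_T$ and a single value variable $U(S_T)$. The $t$-th stage gives the distribution of $(S_t,O_t)$ conditional on $(S_{t-1},D_t)$.

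We assume *no-forgetting*: $D_t$ may depend on all earlier decisions and observations. As usual, the corresponding informational arcs are left implicit. Without them, the sets $\{S_{t-1},D_t,O_t,S_t\}$ form a tree decomposition of width three. (The treewidth in [14] does count informational arcs.) We write MEU for the maximum expected utility. It is attained by a pure strategy, so we consider only those.

A *periodic diagram* is one whose sequence of stages is
$$(A^H B)^K,$$
where $A$ and $B$ are explicitly listed sequences of stages, exponents denote repetition, and $H$ and $K$ are written in binary. It is *simple* if $A$ and $B$ are single stages, as in the example. We write $|\mathcal I|$ for the number of bits in the description of a diagram $\mathcal I$.

### 2.1 The Approximation Problem

We wish to compute MEU up to an absolute error, that is, up to a fraction of the range of the utility. The following upper bound is standard [1, 11].

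**Proposition 1.** *The MEU of a periodic diagram $\mathcal I$ with $d$ states and $T$ stages can be computed within $\epsilon\in(0,1)$ in time $(2dT/\epsilon)^{O(d)}\,\mathrm{poly}(|\mathcal I|)$. For fixed $\epsilon$ this is $2^{\mathrm{poly}(|\mathcal I|)}$, even if $d$ is unbounded.*

*Proof.* Let $V_t(\mu)$ be the optimal expected utility from stage $t+1$ onward when $S_t$ has distribution $\mu$. It is a maximum of linear functions with coefficients in $[0,1]$, hence 1-Lipschitz in the $\ell_1$ norm. Moreover,
$$V_{t-1}(\mu)=\max_a\sum_o \Pr(o\mid\mu,a)\,V_t(\mu^{a,o}),$$
where $\mu^{a,o}$ is the posterior. Put $G=\lceil 2dT/\epsilon\rceil$. Every distribution is within $d/G$ of one whose entries are multiples of $1/G$, and there are at most $(G+1)^d$ of the latter. Run the recursion on them, rounding posteriors to the grid and values to precision $\epsilon/(2T)$. Each stage adds at most $\epsilon/T$ to the error. □

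Our lower bound starts from a theorem of Fortnow and Lund.

**Theorem 2** ([6]). *Every language in P has a public-coin interactive proof, with error at most $1/3$, whose verifier runs in polynomial time and uses $O(\log^2 n)$ space on inputs of length $n$.*

We use it in the following form. A *memory game of size $m$* has binary cells numbered $0,\dots,m-1$, initially zero, and at most $m^2$ control states. Two of the control states, *accept* and *reject*, are halting. Every other control state $c$ names a cell $i(c)$. In one move, a prover supplies a bit, and a fair coin is tossed and shown. A table then maps $c$, the content of cell $i(c)$, the prover's bit and the coin to the next control state and the new content of that cell. Every play halts within $2^m$ moves. The game is *positive* if some prover is accepted with probability at least $2/3$, and *negative* if every prover is accepted with probability at most $1/3$.

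Take a language decidable in time $2^{O(n)}$, pad its inputs to length $2^n$, and apply Theorem 2. Keep the verifier's work tape and input position in the cells, and build the $n$ actual input bits into the control. This produces, in polynomial time, a memory game of size $O(n^2)$ that is positive for members of the language and negative for non-members. Some such language is EXP-complete, so distinguishing positive from negative games is EXP-hard.

## 3 SIMULATING A VERIFIER WITH ONE HIDDEN BIT

We first allow a polynomial number of fully observed states, as in models with mixed observability [18]. They will be removed in Section 4.

The first step replaces the cells by a single counter. Storing a tape in a counter and challenging claims about its digits is an idea from the countdown games of Jurdziński, Sproston and Laroussinie [9]. Throughout, put $W=2^m$ and $\eta=2^{-m-4}$.

**Lemma 3.** *From a memory game of size $m$ one can build in polynomial time a fully observed controlled Markov chain with $O(m^2)$ states and four actions, whose transitions carry integer weights in $[-W,W]$, with the following property. For any $L\ge 2^{m+1}$, let $z$ be the sum of the first $L$ weights. The minimum of $\mathbb E[z^2]$ over all strategies is at most $\eta/3$ if the game is positive, and at least $3\eta/5$ if it is negative.*

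*Proof.* The chain records the control state $c$ and the last coin, but not the cells. An action consists of the prover's bit and a claim $b$ about the content of cell $i(c)$. With probability $1-\eta$, the chain performs a move of the game using the claimed content. If that move writes $b'$, the transition has weight $(b'-b)2^{i(c)}$. With probability $\eta$ the claim is *challenged*: the transition has weight zero and starts a clearing in which cell $i(c)$ is pinned to $b$.

A *clearing* takes $m$ steps, numbered $j=0,\dots,m-1$. In step $j$ the action supplies a bit $b_j$, which is overridden by the pinned value if cell $j$ is pinned, and the weight is $-b_j2^j$. When the control halts, a clearing with no pinned cell is run. If it halted in *reject*, one further step follows, with weight one with probability $\eta$ and weight zero otherwise. After a clearing, and this further step if any, all weights are zero. The chain has $O(m^2)$ states.

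As long as all claims are true and no clearing has started, the sum of the weights is the integer whose binary digits are the cells. The first false claim, if any, occurs within $2^m$ moves. Hence all the clearings considered below, and the further step, end within $2^m+m+1\le L$ steps.

If the game is positive, follow a good prover, claim truthfully, and supply the true cells in the clearing. Then $z=0$ except for the step after a rejection, so $\mathbb E[z^2]\le\eta/3$.

If the game is negative, fix any strategy and consider two disjoint events.

1. A false claim is made. The first one is challenged with probability $\eta$. The clearing then subtracts a number that differs from the current sum in the pinned digit, so $z^2\ge1$.
2. The control reaches *reject* with no false claim and no challenge. The last step adds a Bernoulli($\eta$) variable to an integer, and the result is nonzero with probability at least $\eta$.

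Conditional on either event, the expectation of $z^2$ is at least $\eta$. If neither occurs, then either a truthful play is accepted, which has probability at most $1/3$, or a truthful play is challenged, which has probability at most $2^m\eta=1/16$. Thus $\mathbb E[z^2]\ge(2/3-1/16)\eta\ge3\eta/5$. □

A *mixed model* has a visible state $q$ in a finite set $Q$, a hidden bit $x\in\{-1,1\}$, a time-independent transition law $P(x',q'\mid x,q,a)$, a horizon, and a terminal loss $\ell:Q\to[0,1]$. It starts in a given visible state $q_0$, with $x$ uniform. Strategies depend on the history of visible states. The *value* of the model is the minimum expected loss at the horizon.

The next lemma stores the counter in the bias of the hidden bit. We call the resulting model a *trial*, and say that a trial ending in $q$ *succeeds* with probability $1-\ell(q)$. Let $\varphi=(\sqrt5-1)/2$.

**Lemma 4.** *Given a memory game of size $m$ and $L\ge2^{m+1}$, one can build in time $\mathrm{poly}(m,\log L)$ a trial with horizon $L$ and $O(m^2)$ visible states. Its optimal success probability is at least $\varphi+\gamma$ if the game is positive and at most $\varphi-\gamma$ if it is negative, where $\gamma\ge L^{-O(1)}$.*

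*Proof.* Put
$$\sigma=\frac{\eta}{40L^3W^2},\qquad \kappa=\frac{\sigma^2}{8W^2},\qquad \gamma=\frac{\kappa\eta}{40},$$
and choose a rational $\theta$ with $O(\log L)$ bits within $\gamma$ of $\varphi+\kappa\eta/2$. The visible states are those of Lemma 3, each with loss $1-\theta$, and two absorbing states *success* and *failure*, with losses zero and one.

A step first draws a transition of the chain, with weight $w$ say. With probability $\sigma$ there is an *audit*. The trial then moves to *success* with probability
$$\theta-\frac{wx}{4W}-\frac{\sigma w^2}{8W^2}\in[0,1],$$
and otherwise to *failure*. If there is no audit, the transition is carried out. In that case, with probability $\sigma$ and unobserved, $x$ is replaced by a fresh sign with mean $w/W$.

Nothing visible depends on $x$ before the audit. A strategy for the trial is therefore a strategy for the chain, and we may first generate its weights $w_1,\dots,w_L$ and then the audits and replacements. Given the weights, the first audit occurs at step $t$ with probability $\sigma(1-\sigma)^{t-1}$, and the mean of $x$ at that moment is
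$$\frac{\sigma}{W}\sum_{s<t}(1-\sigma)^{t-1-s}w_s .$$
The success probability is consequently $\theta-\kappa\,\mathbb E[Z]$, where
$$Z=\sum_t(1-\sigma)^{t-1}w_t^2+2\sum_{s<t}(1-\sigma)^{2t-2-s}w_sw_t .$$
Every power of $1-\sigma$ here is within $2\sigma L$ of one, so $|Z-z^2|\le2\sigma L(LW)^2=\eta/20$. By Lemma 3, the minimum of $\mathbb E[Z]$ is at most $\eta/2-\eta/20$ for a positive game and at least $\eta/2+\eta/20$ for a negative one. Since $\kappa\eta/20=2\gamma$, the claim follows from the choice of $\theta$. □

We now amplify the gap by feeding many trials into an AND/OR formula, following Moore and Shannon [16] and Valiant [21]. Such a formula can be evaluated with a number of states linear in its depth, as in [4], provided the current position in it is known. There are too many positions to store. The decision maker will announce the position, and the model will check it against the deadline using cycles of prime length, a device that goes back to Stockmeyer and Meyer [20]. Put $\epsilon_m=2^{-2m-4}$.

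**Lemma 5.** *From a memory game of size $m$ one can build in polynomial time a mixed model with $O(m^3)$ visible states and horizon $H=2^{O(m\log m)}$, and a rational $\beta\in(0,1)$ with $O(m\log m)$ bits. The value of the model is at most $\epsilon_m\beta$ if the game is positive and at least $\beta/2$ if it is negative.*

*Proof.* *The formula.* Let $g(p)=1-(1-p^2)^2$. This function is increasing on $[0,1]$, and
$$g(p)-p=p(1-p)(p^2+p-1).$$
Its fixed points in $[0,1]$ are $0$, $\varphi$ and $1$, with $g'(0)=g'(1)=0$ and $g'(\varphi)=4\varphi^2>1$. The iterates thus move away from $\varphi$ geometrically, cross the intermediate range in a bounded number of steps, and approach $0$ or $1$ at least geometrically. For some $D=O(\log(1/\gamma)+m)$, the $D$-th iterate therefore satisfies
$$g^{D}(\varphi-\gamma)\le\epsilon_m,\qquad g^{D}(\varphi+\gamma)\ge1-\epsilon_m .$$

Let $p_1<p_2<\cdots$ be the primes, and let $M_j=p_1\cdots p_j$. Take the least $I$ with $M_I>2^{m+1}$, and use Lemma 4 with $L=M_I-1=2^{O(m)}$. Then $D=O(m)$. Put $J=I+2D$ and $H=M_J-1$. Since $p_J=O(m\log m)$, we have $H=2^{O(m\log m)}$.

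Number the steps backwards, $t=H,H-1,\dots,1$. For $I\le j\le J$, a *block of level $j$* is a maximal run of steps whose numbers are not divisible by $M_j$. A block of level $I$ has $L$ steps and holds one trial. Its truth value is one if the trial succeeds. A block of level $j>I$ consists of $p_j$ blocks of level $j-1$, separated by single steps. Its truth value is the AND of its last two sub-blocks if $j-I$ is odd, and their OR if $j-I$ is even. The *controlling value* of level $j$ is zero for AND and one for OR. The whole run is one block of level $J$.

*Evaluation with a clock.* Let $j(t)$ be the least $j$ such that $p_j$ does not divide $t$, and let $r(t)=t\bmod p_{j(t)}$. Suppose for now that the model is given $(j,r)=(j(t),r(t))$ at each step. Steps with $j\le I$ belong to trials. Steps with $j>I$ are the separators inside a block of level $j$. The last separator of such a block is the only one with $r\equiv M_{j-1}\pmod{p_j}$.

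The visible state is $(u,h)$, where $u$ is the visible state of the current trial and $h\in\{0,I+1,\dots,J\}$. Initially $h=0$. At the end of each trial, define a bit $y$ as follows. If $h>0$, it is the controlling value of level $h$. If $h=0$, it is the outcome of the trial, drawn to be one with probability $1-\ell(u)$. The transitions are these.

- If $j\le I$, perform a step of the trial.
- If $j>I$, determine $y$ and restart the trial with a fresh uniform hidden bit. If $h\ge j$, leave $h$ unchanged. If $h<j$, set $h=j$ when this is the last separator of its block and $y$ is the controlling value of level $j$, and set $h=0$ otherwise.

We claim that if a block of level $j$ is entered with $h=0$, then at its end $h\le j$ and $y$ is its truth value. This is clear for $j=I$. For $j>I$, by induction every sub-block but the last is entered with $h=0$, and at the last separator $y$ is the value of the penultimate sub-block. If this value is controlling, then $h$ becomes $j$ and stays so throughout the last sub-block, whose separators have lower level. Otherwise the last sub-block is entered with $h=0$, and its value is the value of the block. This proves the claim, so the final $y$ is the value of the formula.

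For a positive game, playing each trial optimally gives independent outcomes, and $\Pr(y=1)\ge1-\epsilon_m$. For a negative game and any strategy, each trial succeeds with probability at most $\varphi-\gamma$ conditional on everything before it. The outcomes can then be coupled to lie below independent Bernoulli($\varphi-\gamma$) variables. As the formula is monotone, $\Pr(y=1)\le\epsilon_m$.

*Removing the clock.* Let each action also announce a pair $(j,r)$ with $1\le j\le J$ and $1\le r<p_j$. This asserts that $t\equiv r_i\pmod{p_i}$ for all $i\le j$, where $r_j=r$ and $r_i=0$ for $i<j$. The announcement equals $(j(t),r(t))$ exactly when all these assertions hold.

Put $\beta=1/(4JH)$. For each $i\le j$, with probability $\beta$ the model abandons the formula and enters the *checking state* $(i,\ r_i-1\bmod p_i)$. With the remaining probability it proceeds as above, using the announced pair. In a checking state, every step decreases the second component by one modulo $p_i$. At the horizon that component is $r_i-t\bmod p_i$, where $t$ is the step at which the check began. The loss is zero if it vanishes and one otherwise. The loss of a state $(u,h)$ is $\beta$ times the probability that $y=0$ in that state. There are $O(m^2J+\sum_{i\le J}p_i)=O(m^3)$ visible states.

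For a positive game, announce truthfully and play the trials optimally. Checks then cost nothing, and the expected loss is at most $\epsilon_m\beta$.

For a negative game, fix a strategy. Conditional on a false announcement being made before any check, the expected loss is at least $\beta$, because a false assertion in the first such announcement is checked with that probability. The probability that a check occurs is at most $JH\beta=1/4$. The probability of ending with no false announcement, no check and $y=1$ is at most $\epsilon_m$, since on these runs the strategy agrees with a strategy for the clocked model. All other runs end with $y=0$ and are charged $\beta$. The expected loss is thus at least $\beta(1-1/4-\epsilon_m)\ge\beta/2$. □

## 4 HARDNESS WITH FIVE STATES

It remains to remove the visible states. The diagram will show the visible state as an observation and ask for it back as part of the next action. A handful of states cannot remember what was shown, but their probabilities can.

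Suppose that showing the integer $q$ puts the diagram in a special state with probability $\rho^{q}$, and that the reply $\hat q$ causes a breakdown from that state with probability $\rho^{N+1-\hat q}$. A true reply then has risk $\rho^{N+1}$, whatever $q$ is, while any larger reply has at least $1/\rho$ times that risk. A second special state deals with smaller replies. This resembles the equality test of Freivalds [7], used by Condon and Lipton [5]. The difference is that each of our tests acts separately. No rare event has to span the whole computation, and this keeps the horizon singly exponential.

We state the construction for $k$ coordinates. Five states correspond to $k=1$.

**Lemma 6.** *Consider a mixed model with $Q\subseteq\{1,\dots,N\}^k$, horizon $H$ and value $v$, and a rational $0<\rho\le1/(4k(H+1))$. In time polynomial in $N$ and in the sizes of the model and of $\rho$, one can build stages $A$ and $B$ on $2k+3$ states, an initial distribution and a utility function, such that for every $K$ the diagram $(A^HB)^K$ has $\mathrm{MEU}=(1-f)^K$, where*
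$$\tfrac12\rho^Nv\ \le\ f\ \le\ \rho^N\bigl(v+4k(H+1)\rho\bigr).$$

*Proof.* The states are $-1$, $1$, the *armed* states $(i,+)$ and $(i,-)$ for $1\le i\le k$, and an absorbing state $\bot$. The utility is zero at $\bot$ and one elsewhere. Observations are elements of $Q$, and $q_0$ is shown whenever the new state is $\bot$. An action is a pair $(\hat q,a)$, consisting of a *reply* $\hat q\in Q$ and an action $a$ of the mixed model. We write $q[i]$ for the $i$-th coordinate of $q$.

To *seal* a pair $(x,q)$ means to move to $(i,+)$ with probability $\rho^{q[i]}$ and to $(i,-)$ with probability $\rho^{N+1-q[i]}$, for each $i$, and to $x$ otherwise. A seal produces an armed state with probability at most $2k\rho$. The initial distribution is obtained by sealing $(x,q_0)$ with $x$ uniform.

Both stages begin with a *test*. From $(i,+)$ the diagram moves to $\bot$ with probability $\rho^{N+1-\hat q[i]}$, and from $(i,-)$ with probability $\rho^{\hat q[i]}$. An armed state that survives the test is treated as the state $1$. From a state $x\in\{-1,1\}$ the stages continue as follows.

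- Stage $A$ draws $(x',q')$ from $P(\cdot\mid x,\hat q,a)$, shows $q'$, and seals $(x',q')$.
- Stage $B$ moves to $\bot$ with probability $\rho^N\ell(\hat q)$. Otherwise it shows $q_0$ and seals $(x',q_0)$ with $x'$ uniform.

If $q$ is sealed and the next reply is $\hat q$, the seal and the test together lead to $\bot$ with probability
$$\rho^{N+1}\sum_{i=1}^k\Bigl(\rho^{\,q[i]-\hat q[i]}+\rho^{\,\hat q[i]-q[i]}\Bigr).\tag{1}$$
This equals $2k\rho^{N+1}$ if $\hat q=q$, and is at least $\rho^N$ otherwise. Note that the observation does not reveal the outcome of the seal.

Let $f$ be the least probability of reaching $\bot$ in one period $A^HB$. Conditional on any history and on surviving a stage $B$, the state has the initial distribution. Each period is therefore survived with conditional probability at most $1-f$, with equality if an optimal one-period strategy is used. Hence $\mathrm{MEU}=(1-f)^K$.

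For the upper bound on $f$, reply truthfully and take the actions of an optimal strategy of the mixed model. By (1), the $H+1$ tests contribute at most $2k(H+1)\rho^{N+1}$. The period can be coupled with a run of the mixed model until the first armed state, and one occurs before stage $B$ with probability at most $2k(H+1)\rho$. The loss term in stage $B$ thus contributes at most $\rho^N(v+2k(H+1)\rho)$. Adding the two gives the bound.

For the lower bound, fix a pure one-period strategy, viewed as a function of the observations. Discarding its replies gives a strategy for the mixed model. For a run $(x_0,q_0,\dots,x_H,q_H)$ of the mixed model under this strategy, let $\tau$ be the first $t$ such that the reply given after seeing $q_1,\dots,q_t$ differs from $q_t$. Put $\tau=\infty$ if there is none. Observe that $(1-2k\rho)^{H+1}\ge1/2$.

Consider a prefix of a run that ends at time $\tau=t$. The probability that the diagram generates this prefix, with no armed state before it seals $(x_t,q_t)$, is at least half the probability of the prefix in the mixed model. By (1), it then reaches $\bot$ at the next test with probability at least $\rho^N$. Likewise, a complete run with $\tau=\infty$ is generated with no armed state with at least half its probability, and stage $B$ then leads to $\bot$ with probability $\rho^N\ell(q_H)$. These events are disjoint. Since $\ell\le1$, the probability of reaching $\bot$ is at least
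$$\tfrac12\rho^N\Bigl(\Pr(\tau<\infty)+\mathbb E\bigl[\ell(q_H)\,\mathbf 1_{\tau=\infty}\bigr]\Bigr)\ \ge\ \tfrac12\rho^N\,\mathbb E[\ell(q_H)]\ \ge\ \tfrac12\rho^Nv .\qquad\square$$

Combining the lemmas gives our main theorem.

**Theorem 7.** *Fix $0<\epsilon<1/2$. Given a simple periodic diagram with five states, it is EXP-complete to distinguish $\mathrm{MEU}\ge1-\epsilon$ from $\mathrm{MEU}\le\epsilon$. In particular, no polynomial-time algorithm approximates the MEU of these diagrams within any fixed absolute error below $1/2$.*

*Proof.* Membership in EXP follows from Proposition 1. For hardness, take a memory game of size $m$, padded so that $2^{-m}\le\epsilon$, and build the mixed model of Lemma 5. For a fixed $k$, embed its visible states in $\{1,\dots,N\}^k$ with $N=O(m^{3/k})$. Apply Lemma 6 with
$$\rho=\frac{\epsilon_m\beta}{4k(H+1)},\qquad K=\Bigl\lceil\frac{2^{m+2}}{\beta\rho^N}\Bigr\rceil .$$
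Then
$$f\le2\epsilon_m\beta\rho^N\ \text{ for a positive game},\qquad f\ge\tfrac14\beta\rho^N\ \text{ for a negative game}.\tag{2}$$

In the positive case, $(K+1)f\le2\epsilon_m(2^{m+2}+2)\le2^{-m}$, so $\mathrm{MEU}\ge1-2^{-m}$. In the negative case $Kf\ge2^m$, so $\mathrm{MEU}\le1/(1+Kf)\le2^{-m}$. All numbers have polynomially many bits, and the number of stages $T=(H+1)K$ satisfies
$$\log T=O\bigl(m^{1+3/k}\log m\bigr).\tag{3}$$
The reduction thus takes polynomial time. Taking $k=1$ gives five states. The last assertion follows from P $\ne$ EXP. □

Selecting a good strategy is as hard as estimating its utility. Add an initial decision between the diagram above and a sure utility of $1/2$. For $m\ge3$, the first action of any pure strategy within $1/3$ of the optimum tells whether the game is positive.

The hardness also holds for average and discounted rewards. Pay a reward of one at every stage that ends outside $\bot$, and divide the total by $T$. Either stop after $T$ stages, or repeat the period forever with discount factor $1-1/T$. For a negative game the expected number of rewarded stages is at most $(H+1)/f\le2^{-m}T$, so both values are at most $2^{-m}$. For a positive game the average reward is at least the probability of surviving all $T$ stages. The discounted reward is the probability of surviving until an independent geometric time of mean $T$. That time meets at most $K+1$ periods in expectation, so both values are at least $1-(K+1)f\ge1-2^{-m}$.

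Next we bound the cardinality of the remaining variables. Call a stage *elementary* if it has two actions and two observations, and all its probabilities are in $\{0,1/2,1\}$. On a given set of states there are only finitely many such stages.

**Corollary 8.** *The EXP-completeness in Theorem 7 also holds for periodic diagrams with 25 states in which $A$ and $B$ are sequences of elementary stages.*

*Proof.* We simulate a stage $P$ with $d$ states by a sequence of elementary stages with $5d$ states. Each state is paired with one of the phases *waiting*, *active*, *tossing*, *ready* and *done*, and the phase is initially *waiting*. Unless stated otherwise, a stage ignores its action and shows zero. For each action $a$ of $P$ in turn, append the following stages.

1. One stage changes *waiting* to *active* if the decision is one, or if $a$ is the last action.
2. For each observation $o$ in turn, first go through all pairs $(s,s')$, moving $(s,\textit{active})$ to $(s',\textit{ready})$ with probability $p$. Here $p$ is $P(s',o\mid s,a)$ divided by the total probability, given $(s,a)$, of this pair $(o,s')$ and all later ones; put $p=1$ if that total is zero. Then append one stage that, if the phase is *ready*, shows one and changes the phase to *done*.

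After the last action, one stage changes *done* to *waiting*.

A move with $p=1$ is a single deterministic stage. For $p<1$, truncate $p$ to $\lambda$ binary digits. One stage moves $(s,\textit{active})$ to $(s,\textit{tossing})$. The $i$-th of the next $\lambda$ stages leaves this state with probability $1/2$, going to $(s',\textit{ready})$ if the $i$-th digit is one and to $(s,\textit{active})$ otherwise. A last stage changes *tossing* back to *active*. The move is then made with exactly the truncated probability.

In this sequence the decision maker selects one action $a$, having learned nothing since the sequence began. It then sees a single one, whose position identifies $o$ and nothing else. The sequence is therefore equivalent to a stage whose conditional distributions are within $d\,n_O2^{-\lambda}$ of those of $P$ in total variation, where $n_O$ is the number of observations. Apply this to both stages of Theorem 7, with $\lambda=m+\lceil\log_2(d\,n_OT)\rceil$. The sequences have polynomial length, and MEU changes by at most $2^{-m}$. □

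Allowing a larger constant number of states gives an explicit lower bound in terms of the horizon.

**Corollary 9.** *For every $0<\delta<1/2$ there is a $d$ such that no deterministic algorithm approximates within $1/3$ the MEU of periodic diagrams with $d$ states in time*
$$2^{(\log T)^{1/2-\delta}}\,\mathrm{poly}(|\mathcal I|).$$
*Under the exponential time hypothesis, $1/2-\delta$ can be replaced by $1-\delta$. Both statements hold for simple diagrams, and also for diagrams made of elementary stages.*

*Proof.* Use the reduction of Theorem 7 with $k>3/\delta$. The simulation in Corollary 8 multiplies $T$ by a polynomial in $m$ and so preserves (3). By the time hierarchy theorem, some language is decidable in time $2^{O(n)}$ but not in time $2^{o(n)}$. Its memory games have size $m=O(n^2)$, and (3) gives $(\log T)^{1/2-\delta}=o(n)$. This proves the first statement.

Under the exponential time hypothesis, satisfiability of 3-CNF formulas with $n$ variables and $O(n)$ clauses cannot be decided in time $2^{o(n)}$ [8]. Such a formula yields a memory game of size $O(n)$, in which the prover writes an assignment and the control checks the clauses. Now (3) gives $(\log T)^{1-\delta}=o(n)$. □

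Finally, periodicity is not needed when the error is relative and the objective is a loss.

**Corollary 10.** *Consider five-state diagrams in which a single stage is repeated $H$ times, with $H$ in binary, followed by one decision and a nonnegative loss depending on that decision and the last state. It is EXP-hard to approximate their minimum expected loss within any constant factor.*

*Proof.* Take $A^H$ from the proof of Theorem 7, and let the loss of a state and an action be the probability that stage $B$ then ends in $\bot$. The minimum expected loss is $f$. The two thresholds in (2) are computable in polynomial time, and their ratio is $2^{2m+1}$. □

## 5 CONCLUSION

Bounding the number of states makes a chain-shaped influence diagram approximable in time polynomial in its number of stages. We have shown that for periodic diagrams under no-forgetting this cannot be improved to time polynomial in the description. With five states and two kinds of stage, telling almost certain success from almost certain failure is already EXP-complete. The proof turns the decision maker's unlimited memory into a resource for the diagram, which uses it to amplify a difference that its own states could not.

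Three questions remain open. We do not know whether constant absolute error is hard with a bounded number of states when all stages are identical. We do not know whether four states suffice in Theorem 7. Lastly, Proposition 1 and Corollary 9 leave room for an algorithm that, for a fixed number of states and a fixed error, runs in time $T^{o(1)}\,\mathrm{poly}(|\mathcal I|)$.
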